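\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\sym}{\mathsf{sym}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}

\title{Almost Every Balanced Boolean Function is Determined up to Symmetry by Its Mutual Information at a Generic Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when two Boolean functions on the same cube can be equally informative, or have the same $\alpha$th moment under the noise operator $T_p$. For every $p$ outside a countable set, we show that the exact value of the mutual information determines almost every balanced function, up to symmetries of the cube and complementation. The same is true of the moment of any fixed order $\alpha\notin\{0,1,2,\ldots\}$. In contrast, the first $2^{n/3}n^{-2/3}$ integer moments almost never determine a balanced function of $n$ bits, even if they are known for all $p$. For generic $p$, the four crossings that Barnes and \"Ozg\"ur allow against a dictatorship become exponentially many against a typical function.
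\end{abstract}

\section{Introduction}
Let $X$ be uniform on $\{0,1\}^n$, and obtain $Y$ by flipping each bit of $X$ independently with probability $0<p<\frac12$. Courtade and Kumar \cite{ck} conjectured that dictatorships maximize $I(f(Y);X)$ among all $f:\{0,1\}^n\to\{0,1\}$. Li and M\'edard \cite{lm} made the corresponding conjecture for
$$N_\alpha(f)=\sum_{x}(T_pf(x))^\alpha ,$$
where $T_pf(x)=\mathbb{P}(f(Y)=1|X=x)$, $1\le\alpha\le2$, and $f$ is \emph{balanced}, meaning that it has mean $\frac12$. Proofs appeared in 2026; see for example Chen et al.\ \cite{chen} and Ky and Tran \cite{kt} for the first conjecture, and Yu \cite{yu} for the second.

Barnes and \"Ozg\"ur \cite{bo} had connected the two problems by letting $\alpha$ range over the real line. For nonconstant $f,f'$ put $N^\sym_\alpha(f)=N_\alpha(f)+N_\alpha(1-f)$ and
\begin{align*}
g_{f,f'}(\alpha)&=N_\alpha(f)-N_\alpha(f'),\\
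g^\sym_{f,f'}(\alpha)&=N^\sym_\alpha(f)-N^\sym_\alpha(f').
\end{align*}
For balanced functions, the slope of $g^\sym_{f,f'}$ at $\alpha=1$ is $2^n$ times the difference of the mutual informations. They showed with Laguerre's rule of signs that if one of the two functions is a dictatorship, each curve either vanishes identically or has at most four zeros.

What becomes of this alternative when the dictatorship is replaced by a typical balanced function? We show that, for generic $p$, a tie in mutual information alone forces the two functions to be the same up to symmetry. So does a tie at one prescribed non-integer order. On the other hand, the curves can cross zero exponentially many times.

The closest earlier results concern other kinds of data. Przykucki, Roberts and Scott \cite{prs} reconstruct almost every Boolean function from the multiset of its restrictions to balls of radius two. Vershynin \cite{ver}, and more recently \cite{levels}, study how many low-degree Fourier coefficients determine a typical function. Gross and Grupel \cite{gg} construct functions that a random walk cannot tell apart. Our data contain neither adjacency information nor labelled coefficients, and we know of no earlier result of this kind for mutual information or for $N_\alpha$.

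The proof has two steps. As a function of a complex noise parameter, the mutual information has singularities from which we recover the unordered list of polynomials $T_pf(x)$ and $1-T_pf(x)$. We then have to decide which point $x$ each polynomial came from. Fourier levels $1$ and $n-1$ each supply about $\frac12(n+\log_2n)$ bits for this purpose, which together is just enough.

\section{Main Results}
Write $f'\sim f$ if $f'$ is obtained from $f$ by permuting and flipping input coordinates. Write $f'\approx f$ if $f'\sim f$ or $f'\sim1-f$. The first relation preserves $N_\alpha$, and the second preserves $N_\alpha^\sym$ and the mutual information. All logarithms are natural unless a base is shown.

\begin{thm}\label{thm1}
All but an $O(1/n)$ fraction of the balanced functions $f$ on $\{0,1\}^n$ have the following properties. Let $f'$ be any nonconstant Boolean function on the same cube, and let $\alpha\in\mathbb{R}\setminus\{0,1,2,\ldots\}$.
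\begin{enumerate}
\item[(a)] If $I(f'(Y);X)=I(f(Y);X)$ for all $p$, then $f'\approx f$.
\item[(b)] If $N_\alpha(f')=N_\alpha(f)$ for all $p$, then $f'\sim f$.
\item[(c)] If $N^\sym_\alpha(f')=N^\sym_\alpha(f)$ for all $p$, then $f'\approx f$.
\end{enumerate}
In each case it suffices to have equality at a single $p$ outside a countable set. This set does not depend on $n$, $f$ or $f'$, but in (b) and (c) it may depend on $\alpha$. For rational $\alpha$, every transcendental $p$ works in (b) and (c).
\end{thm}

For instance, the number $N_{3/2}(f)$ at $p=1/\pi$ identifies almost every balanced $f$ up to $\sim$. None of the excluded orders can be added, even in large groups.

\begin{thm}\label{thm2}
Let $K=\lfloor(2^n/n^2)^{1/3}\rfloor$. For all but an $O(1/n)$ fraction of the balanced $f$, there are at least $2^{2^{n-1}}$ balanced functions $f'\not\approx f$ such that, for every $p$,
$$g_{f,f'}(k)=g^\sym_{f,f'}(k)=0,\qquad k=0,1,\ldots,K .$$
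For $p$ outside a fixed countable set, both curves change sign at each of $\alpha=1,\ldots,K$.
\end{thm}

There are exponential bounds in the other direction. By Laguerre's rule \cite[Lemma 1]{bo}, a nonzero real combination of $m$ real exponentials has fewer than $m$ real zeros, so either curve has fewer than $2^{n+2}$. By Newton's identities, $N_1,\ldots,N_{2^n}$ determine the multiset of values of $T_pf$, and hence every $N_\alpha$. Among balanced functions, and for $p$ outside a countable set, we obtain the following comparison. Its first column is from \cite{bo}.

\begin{center}
\begin{tabular}{l|cc}
 & dictatorship & typical $f$\\ \hline
most crossings with a rival & $\le4$ & $2^{\Theta(n)}$\\
orders $1,\ldots,k$ identify $f$ at & $k=2$ & $k=2^{\Theta(n)}$
\end{tabular}
\end{center}

We do not determine the constants in these exponents, and we do not know whether Theorem \ref{thm1} holds at a fixed rational $p$. The theorem concerns exact equality. Since doubly exponentially many functions share the interval $[0,\log2]$, a rough value of the mutual information cannot identify them.

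\section{Proof of Theorems \ref{thm1} and \ref{thm2}}
We first say which functions are typical, and then treat the integer orders, which need only a count. The two steps of Theorem \ref{thm1} follow. We may assume throughout that $n$ is large.

\subsection{Typical functions}
Let $d(x,y)$ be Hamming distance and $\lambda=p/(1-p)$. Define the \emph{enumerators}
$$A_x(\lambda)=\sum_yf(y)\lambda^{d(x,y)},\qquad B_x=(1+\lambda)^n-A_x .$$
Then
\begin{equation}\label{eq:enum}
T_pf(x)=\frac{A_x(\lambda)}{(1+\lambda)^n},\quad 1-T_pf(x)=\frac{B_x(\lambda)}{(1+\lambda)^n}.
\end{equation}
Let $\cE(f)$ be the multiset of all $A_x$, and $\cE^\sym(f)$ the multiset of all $A_x$ and $B_x$. A \emph{main factor} of a nonzero polynomial of degree at most $n$ is a monic factor that is irreducible over $\mathbb{Q}$ and has degree greater than $n/2$. There is at most one, and its roots are simple roots of the polynomial.

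For Fourier analysis we identify the cube with $\{-1,1\}^n$. Let $F=2f-1$, and let $F_k$ be the degree-$k$ part of its multilinear expansion. Then \cite{od}
\begin{equation}\label{eq:fourier}
T_pF=\sum_k\rho^kF_k,\qquad \rho=1-2p=\frac{1-\lambda}{1+\lambda}.
\end{equation}
Put $\chi(x)=\prod_ix_i$, and write $F_1(x)=a\cdot x$ and $F_n=c\chi$. If $c\ne0$, we can also write $F_{n-1}(x)=c\chi(x)\,b\cdot x$. The \emph{address} of $x$ is then
$$W(x)=\Big(F_1(x)F_n(x),\frac{F_{n-1}(x)}{F_n(x)}\Big)=\big(c\chi(x)\,a\cdot x,\ b\cdot x\big).$$

Call a balanced $f$ \emph{typical} if it has these four properties.
\begin{enumerate}
\item[(T1)] The $2^{n+1}$ members of $\cE^\sym(f)$ all have main factors, and no two have the same one.
\item[(T2)] If $x'\ne x$, then $A_{x'}$ is congruent to neither $A_x$ nor $B_x$ modulo $(1-\lambda)^{13}$.
\item[(T3)] We have $c\neq0$, and $|b_1|,\ldots,|b_n|$ are nonzero and distinct.
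\item[(T4)] Fewer than $2^{n-12}$ points share their address with another point.
\end{enumerate}

\begin{lem}\label{lem:typ}
All but an $O(1/n)$ fraction of the balanced functions are typical.
\end{lem}
\noindent We prove Lemma \ref{lem:typ} in the appendix.

\subsection{Ties at integer orders}\label{sec:int}
We use the classical pigeonhole argument for the Prouhet-Tarry-Escott problem \cite[Ch.~XXI]{hw}. By \eqref{eq:enum}, the function $p\mapsto N_k(f)$ is determined by the polynomial $\sum_xA_x^k$. For balanced $f$ and $k\ge1$, this polynomial has $nk+1$ coefficients, each a nonnegative integer less than $2^{n(k+1)}$. There are at most $2^{n^2(k+1)^2}$ possibilities for it.

Sort the balanced functions into classes according to these polynomials for $1\le k\le K$. The number of classes is at most
$$2^{n^2(K+2)^3/3}=2^{(1/3+o(1))2^n}.$$
Classes with fewer than $2^{0.6\cdot2^n}$ members therefore contain at most $2^{0.94\cdot 2^n}$ functions altogether, out of at least $2^{2^n}/(2^n+1)$. Let $f$ lie in a larger class. At most $2^{n+1}n!$ functions satisfy $f'\approx f$, so at least $2^{2^{n-1}}$ members of the class do not. Each has $g_{f,f'}(k)=0$ for $0\le k\le K$ and all $p$. Expanding $(1-T_pf)^k$ gives the same for $g^\sym_{f,f'}$. This proves the first assertion of Theorem \ref{thm2}.

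\subsection{A tie at one order $\implies$ equal enumerators}
\begin{lem}\label{lem:sing}
Let $\Phi(t)=t^\alpha$ with $\alpha\in\mathbb{R}\setminus\{0,1,2,\ldots\}$, or let $\Phi(t)=t^k\log t$ with $k$ a positive integer. Let $\cE,\cE'$ be finite multisets of the same size, consisting of nonzero polynomials of degree at most $n$ with nonnegative integer coefficients. Suppose that the members of $\cE$ have pairwise distinct main factors. If
\begin{equation}\label{eq:diff}
\sum_{A\in\cE}\Phi\Big(\frac{A(\lambda)}{(1+\lambda)^n}\Big)-\sum_{A'\in\cE'}\Phi\Big(\frac{A'(\lambda)}{(1+\lambda)^n}\Big)
\end{equation}
is constant on $0<\lambda<1$, then $\cE=\cE'$.
\end{lem}
\begin{proof}
Remove from $\mathbb{C}$ the point $-1$ and the roots of all these polynomials. Each term of \eqref{eq:diff} continues analytically along any path from $\frac12$ in the remaining domain, and the sum stays constant.

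Fix $A\in\cE$, with main factor $Q$, and a root $z$ of $Q$. Since $Q$ is irreducible and not linear, $z\neq-1$. Continue all terms to a point near $z$. A term whose polynomial is nonzero at $z$ extends holomorphically to a disc around $z$. The term of $A$ does not, because it has a pole or a branch point there. No other member of $\cE$ vanishes at $z$, as it would then have main factor $Q$. Hence some $A'\in\cE'$ vanishes at $z$, and so has main factor $Q$.

This holds for every $A$. The main factors are distinct and $|\cE|=|\cE'|$, so each $A$ has exactly one such partner $A'$, and the partners exhaust $\cE'$. Put $u=A/(1+\lambda)^n$ and $u'=A'/(1+\lambda)^n$. Both have a simple zero at $z$, and $\Phi(u)-\Phi(u')$ must extend holomorphically to $z$.

If $\Phi(t)=t^k\log t$, one circuit around $z$ adds $2\pi\ii(u^k-u'^k)$ to this difference. Thus $u^k=u'^k$.

If $\Phi(t)=t^\alpha$ with $\alpha\notin\mathbb{Z}$, one circuit multiplies the difference by $e^{2\pi\ii\alpha}\ne1$, so the difference is zero. Continuing back along the path gives $u^\alpha=u'^\alpha$ on $(0,1)$.

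If $\Phi(t)=t^{-k}$, write $A=QR$ and $A'=QR'$. The difference is
$$(1+\lambda)^{nk}\,\frac{R'^k-R^k}{(QRR')^k}.$$
It has no pole at $z$, so $Q^k$ divides the rational polynomial $R'^k-R^k$. That polynomial has degree less than $kn/2$ and is therefore zero.

In all three cases, positivity on $(0,1)$ gives $A=A'$.
\end{proof}

\subsection{Equal enumerators $\implies f'\approx f$}
\begin{lem}\label{lem:decode}
If $f$ is typical and $\cE^\sym(f')=\cE^\sym(f)$, then $f'\approx f$.
\end{lem}
\begin{proof}
We mark the quantities belonging to $f'$ with primes. Each member of a pair $\{A_x,B_x\}$ determines the other, so $f$ and $f'$ have the same multiset of pairs. By \eqref{eq:enum} and \eqref{eq:fourier}, there are a permutation $\phi$ of the points of the cube and signs $s(x)=\pm1$ with
\begin{equation}\label{eq:match}
F'_k(\phi(x))=s(x)F_k(x)\quad\text{for all }x,k.
\end{equation}
In particular $|c'|=|c|\ne0$. The sign cancels from the address, so $W'(\phi(x))=W(x)$.

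We first arrange that $W'=W$. The second coordinates have the same distribution, so
$$\prod_i\cosh(tb_i')=\prod_i\cosh(tb_i),\qquad t\in\mathbb{C}.$$
The zeros nearest the origin determine the largest $|b_i|$. Dividing out its factor and repeating, we see that $b'$ is a signed permutation of $b$. Apply a symmetry of the cube to $F'$ to make $b'=b$. Then negate $F'$ if necessary to make $c'=c$, which does not affect $b'$. Relation \eqref{eq:match} still holds, with new $\phi$ and $s$.

The distribution of $W$ also determines
$$\mathbb{E}_x\big[\chi(x)(a\cdot x)e^{t\,b\cdot x}\big]=\prod_j\sinh(tb_j)\sum_ia_i\coth(tb_i).$$
Hence $\sum_i(a_i-a_i')\coth(tb_i)$ vanishes identically. If $a\ne a'$, take the index $i$ with $a_i\ne a_i'$ for which $|b_i|$ is largest. By (T3), its pole at $t=\pi\ii/|b_i|$ is not cancelled. So $a'=a$, and $W'=W$.

Now $\phi$ preserves addresses, and therefore fixes every point whose address is unique. At a fixed point, the case $k=n$ of \eqref{eq:match} gives $s(x)=1$. By (T4), each $F_k'-F_k$ is thus nonzero at fewer than $2^{n-12}$ points. A nonzero multilinear polynomial of degree at most $k$ is nonzero at $2^{n-k}$ or more points \cite[Lemma 3.5]{od}. It follows that $F'_k=F_k$ for $k\le12$.

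Substituting into \eqref{eq:match} gives $F_k(\phi(x))=s(x)F_k(x)$ for all $x$ and all $k\le12$. By \eqref{eq:enum} and \eqref{eq:fourier}, $A_{\phi(x)}$ is then congruent to $A_x$ or $B_x$ modulo $(1-\lambda)^{13}$. By (T2), $\phi$ fixes every point. Hence $s\equiv1$ and $F'=F$.
\end{proof}

\subsection{Completing the proofs}
Let $f$ be typical and $f'$ nonconstant. With $h$ the binary entropy and $\Phi(t)=t\log t$,
$$I(f(Y);X)=h(\mathbb{E}f)+2^{-n}\!\!\sum_{A\in\cE^\sym(f)}\!\!\Phi\Big(\frac{A(\lambda)}{(1+\lambda)^n}\Big),$$
and likewise for $f'$. The first term does not depend on $p$. Lemmas \ref{lem:sing} and \ref{lem:decode} now give (a), and with $\Phi(t)=t^\alpha$ they give (c). In case (b), Lemma \ref{lem:sing} gives $\cE(f')=\cE(f)$, so again $f'\approx f$. Here $f'\sim1-f$ is impossible, because $\cE(1-f)\ne\cE(f)$ by (T1).

Thus, whenever one of the conclusions fails, the corresponding difference $D(p)$ is real analytic and not identically zero. It has countably many zeros, and we exclude these for all $n,f,f'$. If $\alpha$ is rational in (b) or (c), then $D$ is algebraic over $\mathbb{Q}(p)$. Its minimal equation can be written $\sum_jq_j(p)D(p)^j=0$, with $q_j\in\mathbb{Q}[p]$ and $q_0\ne0$. Every zero of $D$ is a zero of $q_0$, and hence is algebraic. Together with Lemma \ref{lem:typ}, this proves Theorem \ref{thm1}.

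Finally, take $f,f'$ as in Section \ref{sec:int}, with $f$ typical. The derivatives of $g_{f,f'}$ and $g^\sym_{f,f'}$ at $\alpha=k\geq1$ have the form \eqref{eq:diff} with $\Phi(t)=t^k\log t$. Since $f'\not\approx f$, Lemmas \ref{lem:sing} and \ref{lem:decode} show that neither vanishes identically in $p$. Exclude their zeros for all $n,f,f',k$. At every remaining $p$ the zeros $\alpha=1,\ldots,K$ are simple, which proves Theorem \ref{thm2}.

\section{An Example of a Tie at Every Order}
Some exceptional functions are unavoidable in Theorem \ref{thm1}. The following standard construction gives functions of the locally biased kind studied in \cite{gg}. Let $n=2m$, take any $G:\{-1,1\}^m\to\{-1,1\}$, and put
$$F(x)=x_1x_3\cdots x_{2m-1}\,G(x_1x_2,\ldots,x_{2m-1}x_{2m}).$$
Every monomial of $F$ uses exactly one variable from each pair. So $F$ is balanced and $T_pF=\rho^mF$, and
$$N_\alpha(f)=2^{n-1}\Big[\Big(\frac{1+\rho^m}2\Big)^\alpha+\Big(\frac{1-\rho^m}2\Big)^\alpha\Big]$$
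whatever $G$ is. These $2^{2^{n/2}}$ functions tie for all $\alpha$ and $p$, and they also tie in mutual information. For $n=4$ they include $x_1x_3$ and $\frac12(x_1x_3+x_1x_4+x_2x_3-x_2x_4)$, which depend on different numbers of coordinates.

\section{Appendix}
Here we prove Lemma \ref{lem:typ}. In the first two parts the values $f(y)$ are independent fair bits. Such an $f$ is balanced with probability $\Theta(2^{-n/2})$, so conditioning on balance multiplies failure probabilities by at most $O(2^{n/2})$.

\subsection{Main factors exist}
The Mahler measure of a nonzero polynomial $v$ is
$$M(v)=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log|v(e^{\ii\theta})|\,d\theta\Big).$$
It is multiplicative, and it is at least $1$ for integer polynomials. Counting polynomials by their measure is the subject of \cite{dk}. We need only a crude bound.

\begin{lem}\label{lem:count}
For $d\le n$ and $T\ge1$, at most $n^{O(n)}T^{d+1}$ nonzero integer polynomials have degree at most $d$ and measure at most $T$.
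\end{lem}
\begin{proof}
By Jensen's formula, on the unit circle we can write
$$|v(z)|=M(v)\prod_{j=1}^d|1-\zeta_jz|,\qquad|\zeta_j|\le1 .$$
Let $r=1-1/n$. Round the real and imaginary parts of $r\zeta_j$ towards zero to multiples of $n^{-2}$, obtaining $\eta_j$. For $|w|\le1$,
$$|1-rw|^2-r|1-w|^2=(1-r)(1-r|w|^2)\ge0 .$$
Also $|\eta_j-r\zeta_j|\le2n^{-2}$, and $|1-\eta_jz|\ge1/n$ on the circle. Therefore
$$|1-\zeta_jz|\le r^{-1/2}(1+2/n)|1-\eta_jz| .$$
Put $v_0=\prod_j(1-\eta_jz)$, for which there are $n^{O(n)}$ possibilities. The function $v/v_0$ is holomorphic on the closed unit disc and is $O(T)$ on its boundary, so its Taylor coefficients are $O(T)$. The $j$th of these equals the $j$th coefficient of $v$ plus a combination of the earlier ones. Given $v_0$, there are thus $O(T)$ choices for each coefficient of $v$ in turn.
\end{proof}

Fix $x$. The coefficients of $A_x$ are independent, the $k$th being binomial with $\binom nk$ trials. By Hoeffding's inequality, they are all within $n2^{n/2}$ of their means except with probability $2(n+1)e^{-2n^2}$. In that case
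$$|A_x(e^{\ii\theta})|\le3n^2\max\{2+2\cos\theta,\,2\}^{n/2}.$$
The maximum equals $2$ on half of the circle and has mean $2+4/\pi$ on the other half. Concavity of the logarithm gives
$$\log M(A_x)\le\frac n4\log\Big(4+\frac8\pi\Big)+O(\log n)\le0.48n .$$

A nonzero integer polynomial of degree at most $n$ without a main factor is a product of three integer polynomials of degree at most $n/2$. To see this, factor it over $\mathbb{Z}$ and merge the two factors of lowest degree while four or more remain. Round the three measures up to powers of two and apply Lemma \ref{lem:count}. At most $n^{O(n)}e^{0.24n^2}$ such products have measure at most $e^{0.48n}$.

A fair binomial variable with $m$ trials takes each value with probability at most $m^{-1/2}$. So $A_x$ equals any given polynomial, including zero, with probability at most
$$\prod_{k=0}^n\binom nk^{-1/2}=e^{-n^2/4+O(n\log n)},$$
where we used $\log\binom nk=nh(k/n)+O(\log n)$ and $\int_0^1h=\frac12$. Hence $A_x$ lacks a main factor with probability at most $e^{-n^2/100+O(n\log n)}$. The same holds for $B_x$. This remains negligible after summing over $x$ and conditioning on balance.

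\subsection{Properties (T1) and (T2)}
We will repeatedly reveal part of $f$ so that a polynomial of interest takes the form
\begin{equation}\label{eq:spread}
R=R_0+\sum_{t=1}^6Z_tw_t .
\end{equation}
Here $R_0$ is known, and the $w_t$ are linearly independent and lie in the span of $13$ consecutive powers of $\lambda$. The $Z_t$ are conditionally independent fair binomials, each with at least $2^n/n^3$ trials. If $Q$ is known, $Q(0)\ne0$ and $\deg Q\ge13$, then $Q$ divides no nonzero combination of the $w_t$. So at most one value of $(Z_1,\ldots,Z_6)$ makes $Q$ divide $R$, and conditionally
\begin{equation}\label{eq:div}
\mathbb{P}(Q\text{ divides }R)\le n^92^{-3n}.
\end{equation}

To \emph{pair off} two disjoint sets of size $\Omega(2^n/n)$, match the smaller into the larger, and reveal only the sum of $f$ on each matched pair. Except with probability $\exp(-\Omega(2^n/n))$, at least $2^n/n^3$ of these sums equal one. The number of such pairs with their $1$ in the second set is a binomial of the required kind. We pair off six disjoint couples of sets and reveal $f$ at all unmatched points.

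Suppose first that $d=d(x,x')$ satisfies $1\le d\le n-1$. Let $C_{i,j}$ consist of the points that differ from $x$ in $i$ of the coordinates where $x,x'$ disagree, and in $j$ of the others. Put $i_0=\lfloor(d-1)/2\rfloor$ and $j_0=\lfloor(n-d-1)/2\rfloor$. For $t=1,\ldots,6$, pair off $C_{i+1,j}$ and $C_{i,j+1}$, where
$$(i,j)=\begin{cases}(i_0,j_0+t),&d\le n/2,\\ (i_0+t,j_0),&d>n/2.\end{cases}$$
These twelve sets are disjoint and have size $\Omega(2^n/n)$. Matched points are equally far from $x$, so $A_x$ and $B_x$ are known. The polynomial $A_{x'}$ has the form \eqref{eq:spread} with
$$w_t=\lambda^{d-i+j-1}(\lambda^2-1).$$
Apply \eqref{eq:div} with $Q$ the main factor of $A_x$ or $B_x$, and $R=A_{x'}$ or $B_{x'}$. Apply it also with $Q=(1-\lambda)^{13}$, and $R=A_{x'}-A_x$ or $A_{x'}-B_x$.

Now suppose $d=n$, and put $S=A_x+A_{x'}$. Let $k$ run over the six largest integers below $n/2$. First reveal $f$ everywhere except on the spheres of these radii about $x$. Then $S$ has the form \eqref{eq:spread} with polynomials $\lambda^k+\lambda^{n-k}$. So \eqref{eq:div} bounds the probability that $(1-\lambda)^{13}$ divides
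$$S-(1+\lambda)^n=A_{x'}-B_x .$$
Outside this event, and unless $f$ is constant, the polynomials $S-j(1+\lambda)^n$ for $j=0,1,2$ are all nonzero. Any main factor shared by one of $A_x,B_x$ and one of $A_{x'},B_{x'}$ is then the main factor of one of these three.

Starting afresh, pair off the spheres of radii $k$ and $n-k$. Now $S$ is known, and $A_x$ has the form \eqref{eq:spread} with polynomials $\lambda^{n-k}-\lambda^k$. Apply \eqref{eq:div} to the three possible main factors with $R=A_x$ or $B_x$, and to $Q=(1-\lambda)^{13}$ with $R=2A_x-S=A_x-A_{x'}$.

Lastly, $A_x$ and $B_x$ cannot share a main factor, since their sum is $(1+\lambda)^n$. Summing over the fewer than $4^n$ pairs $x\ne x'$ and conditioning on balance, we find that (T1) and (T2) hold except with probability $O(n^92^{-n/2})$.

\subsection{Properties (T3) and (T4)}
For (T4) we cannot afford to lose a factor of $n$. We use the Fourier approach to concentration functions, as in Hal\'asz \cite{hal}. Below, $\mathbb{E}_\theta$ and $\mathbb{E}_t$ denote averages over angles uniform modulo $2\pi$.

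\begin{lem}\label{lem:small}
Let $v:\{-1,1\}^n\to\mathbb{Z}^k$ and $\varphi(\theta)=\mathbb{E}_ye^{\ii\theta\cdot v(y)}$. There is an absolute constant $C$ such that a uniformly random balanced $F$ satisfies
$$\mathbb{P}\Big(\sum_yF(y)v(y)=0\Big)\le C\,\mathbb{E}_\theta\, e^{-2^{n-3}(1-|\varphi(\theta)|)}.$$
\end{lem}
\begin{proof}
Take independent fair bits $f(y)$. The displayed event, together with balance, prescribes the integer vector $\sum_yf(y)(1,v(y))$. By Fourier inversion, their joint probability is at most
$$\mathbb{E}_{t,\theta}\prod_y\Big|\cos\frac{t+\theta\cdot v(y)}2\Big|\le\mathbb{E}_{t,\theta}\,e^{-2^{n-2}(1-|\varphi(\theta)|\cos t)}.$$
Here we used $|\cos(u/2)|\le e^{-(1-\cos u)/4}$ and shifted $t$. For $0\le r\le1$,
$$1-r\cos t\ge\tfrac12(1-r)+\tfrac14(1-\cos t),$$
as can be checked at $r=0$ and $r=1$. The average over $t$ therefore contributes $O(2^{-n/2})$, which cancels on dividing by the probability of balance.
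\end{proof}

Since $|\cos t|^d\le e^{-(d/2)\sin^2t}$, for $1\le d\le2n$ we have
\begin{equation}\label{eq:avg}
\mathbb{E}_t\,e^{-2^{n-4}(1-|\cos t|^d)}=O\big((d2^n)^{-1/2}\big).
\end{equation}
For $3\le d\le2n$ the same bound holds with $|\cos t|^d$ replaced by
$$\psi_d(t)=|\cos t|^d+|\sin t|^d\le\max\{|\cos t|,|\sin t|\}^{d-2}.$$

Fix $x$. For a set $J$ of $d\ge1$ coordinates, put $S_J(y)=\sum_{i\in J}x_iy_i$. The function $v=\chi$ has $\varphi=\cos\theta$. The function $v=\chi S_J$ has $\varphi=\cos^d\theta$ if $d<n$, and $|\varphi|\le\psi_n$ if $d=n$. In each case Lemma \ref{lem:small} gives the bound $O(2^{-n/2})$. Using $v=\chi$ and the cases $d=1,2$ with all signs, we see that (T3) fails with probability $O(n^22^{-n/2})$.

Now let $x'$ differ from $x$ exactly on $J$. When $c\ne0$, the equation $W(x')=W(x)$ says that $\sum_yF(y)v(y)=0$, where
$$v=\begin{cases}(S_J,\ \chi S_J),&d\text{ even},\\ (S_{J^c},\ \chi S_J),&d\text{ odd}.\end{cases}$$
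Suppose $2\le d\le n-2$. For even $d$, independence of $\chi$ and $S_J$ gives
$$\varphi=\tfrac12\cos^d(\theta_1+\theta_2)+\tfrac12\cos^d(\theta_1-\theta_2),$$
and the angles $\theta_1\pm\theta_2$ are independent and uniform. For odd $d$, write $e^{\ii\theta_2\chi S_J}=\cos(\theta_2S_J)+\ii\chi\sin(\theta_2S_J)$ to get
\begin{align*}
|\varphi|&\le|\cos\theta_1|^{n-d}|\cos\theta_2|^d+|\sin\theta_1|^{n-d}|\sin\theta_2|^d\\
&\le\tfrac12\psi_{2(n-d)}(\theta_1)+\tfrac12\psi_{2d}(\theta_2).
\end{align*}
In both cases the average in Lemma \ref{lem:small} is at most a product of two averages of type \eqref{eq:avg}, and is $O(2^{-n}/\min\{d,n-d\})$. For the $2n+1$ points with $d\in\{1,n-1,n\}$, the second coordinate of $v$ alone gives $O(2^{-n/2})$. Thus the probability that $c\ne0$ and $x$ shares its address is at most
$$O(n2^{-n/2})+\sum_{d=2}^{n-2}\binom nd\frac{O(2^{-n})}{\min\{d,n-d\}}=O(1/n).$$
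By Markov's inequality, (T4) fails with probability $O(1/n)$. This completes the proof of Lemma \ref{lem:typ}.

\end{document}
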